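# A sharp risk bound for superharmonic priors, and Bayes estimators dominating the James–Stein estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a $p$-variate normal mean, $p\ge3$, with identity covariance and quadratic loss. Maruyama and Takemura (2025) gave conditions for dominating the James–Stein estimator and asked for admissible generalized Bayes estimators that satisfy them. We prove that under any superharmonic prior, symmetric or not, the generalized Bayes estimator has risk at least $2$ at every point. Equality holds only for Stein's prior centered at that point. Hence Stein's prior is the only superharmonic prior whose estimator dominates the James–Stein estimator. This conclusion fails if the prior is only required to be superharmonic after an arbitrarily small Gaussian smoothing. With such priors we construct, for every $p\ge3$, admissible estimators that satisfy the conditions of Maruyama and Takemura and have risk below $2$ at the origin. Their shrinkage functions can approach $p-2$ at any prescribed polynomial rate, or at the rate $b/\log w$ for any sufficiently small $b>0$.

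*MSC:* 62C20, 62C15. *Keywords:* admissibility, James–Stein estimator, superharmonic prior.

## 1. Introduction and main results

Suppose that $X\sim\mathcal N_p(\theta,I_p)$ with $p\ge3$, and write $R(\theta,\hat\theta)=\mathrm E_\theta\|\hat\theta(X)-\theta\|^2$. Among the estimators
$$\hat\theta_\phi(X)=\Bigl(1-\frac{\phi(\|X\|^2)}{\|X\|^2}\Bigr)X,$$
the choice $\phi\equiv p-2$ gives the estimator $\hat\theta_{\rm JS}$ of James and Stein (1961). Its risk at the origin is $2$ in every dimension.

Let $f_v$ be the density of $\mathcal N_p(0,vI_p)$. A prior $\pi$ with finite marginal $m=\pi*f_1$ has the generalized Bayes estimator $\hat\theta_\pi(x)=x+\nabla\log m(x)$. Stein (1974, 1981) proved that $\hat\theta_\pi$ is minimax when $\pi$ is superharmonic. The leading example is Stein's prior $\pi_{\rm S}(\theta)=\|\theta\|^{2-p}$. With $a=p/2-1$, its marginal $m_{\rm S}(x)$ is proportional to $F_{\rm S}(\|x\|^2/2)$, and its estimator $\hat\theta_{\rm S}$ has shrinkage function $\phi_{\rm S}$, where
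$$F_{\rm S}(z)=\int_0^1\kappa^{a-1}e^{-\kappa z}\,d\kappa,\qquad \phi_{\rm S}(2z)=p-2-\frac{2e^{-z}}{F_{\rm S}(z)}.\tag{1.1}$$

The estimator $\hat\theta_{\rm S}$ is admissible (Brown, 1971) and dominates $\hat\theta_{\rm JS}$ (Kubokawa, 1991). Kubokawa (1994) extended the dominance to non-decreasing $\phi$ lying between $\phi_{\rm S}$ and $p-2$. All these functions approach $p-2$ exponentially fast. Particular inadmissible improvements with polynomial rates appear in Guo and Pal (1992). Maruyama (2007) reviewed this work, noted that $\hat\theta_{\rm S}$ gains nothing at the origin, and asked for admissible improvements that do.

Maruyama and Takemura (2025) found a general criterion that allows polynomial and logarithmic rates. They showed that $\hat\theta_\phi$ dominates $\hat\theta_{\rm JS}$ under the following conditions.

- **C.1** $\phi\ge0$, $\phi'\ge0$ and $\lim_{w\to\infty}\phi(w)=p-2$.
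- **C.2** $w\phi'(w)/\{p-2-\phi(w)\}^2$ is non-decreasing.
- **C.3** $R(0,\hat\theta_\phi)\le2$.

Their examples are inadmissible, and they closed by asking for admissible generalized Bayes estimators that meet these conditions. Maruyama and Takemura (2026) applied the criterion to a further family, which is not derived from a prior. We shall see that $\hat\theta_{\rm S}$ satisfies C.1–C.3, so the question is what other priors can do.

If $\hat\theta_\phi$ is generalized Bayes and satisfies C.1, then its marginal is superharmonic, because
$$\frac{\Delta m(x)}{m(x)}=-2\phi'(w)-\frac{\phi(w)\{p-2-\phi(w)\}}{w},\qquad w=\|x\|^2$$
(see, for example, Bhagwat, Strawderman and George, 2026, Lemma 2). Superharmonic priors are therefore the natural candidates. Our main result rules out all of them except $\pi_{\rm S}$, even if C.1, C.2 and spherical symmetry are dropped.

By a *superharmonic prior* we mean a superharmonic function $\pi:\mathbb R^p\to[0,\infty]$, not identically $0$ or $\infty$, used as a Lebesgue density.

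**Theorem 1.1.** *Let $p\ge3$ and let $\pi$ be a superharmonic prior. For all $\theta\in\mathbb R^p$ and $w>0$,*
$$\mathrm E_\theta\bigl[(X-\theta)^\top\{X-\hat\theta_\pi(X)\}\bigm|\|X-\theta\|^2=w\bigr]\le\phi_{\rm S}(w),\tag{1.2}$$
*and*
$$R(\theta,\hat\theta_\pi)\ge2+\mathrm E_\theta\bigl\|\hat\theta_\pi(X)-\theta-\hat\theta_{\rm S}(X-\theta)\bigr\|^2.\tag{1.3}$$
*The risk at $\theta$ equals $2$ if and only if $\pi\propto\|\cdot-\theta\|^{2-p}$. In particular, $\hat\theta_\pi$ dominates $\hat\theta_{\rm JS}$ if and only if $\pi\propto\pi_{\rm S}$.*

Inequality (1.2) says that, on average over any sphere, no superharmonic prior shrinks toward the center more than Stein's prior placed there.

For a prior that is spherically symmetric about $\theta$, this follows from a routine monotone likelihood ratio argument. The general case does not reduce to that one by averaging, since the rotation average of $\hat\theta_\pi$ need not be the Bayes estimator of the averaged prior. The theorem covers shrinkage toward subspaces, mixtures of Stein priors with arbitrary centers as in George (1986), and the singular value shrinkage priors of Matsuda and Komaki (2015).

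Our second result answers the question of Maruyama and Takemura with slow rates of convergence. It also shows that the hypothesis of Theorem 1.1 cannot be weakened by any amount of smoothing.

**Theorem 1.2.** *Let $p\ge3$ and $0<\epsilon<1$. There is $b_0=b_0(p,\epsilon)>0$ with the following property. Prescribe either $\gamma>0$ or $b\in(0,b_0)$. Then there is a scale mixture of normals $\pi$ whose estimator $\hat\theta_\pi=\hat\theta_\phi$ satisfies the following.*

1. *It is admissible, satisfies C.1 and C.2, and has $R(0,\hat\theta_\phi)<2$. Hence it dominates $\hat\theta_{\rm JS}$.*
2. *As $w\to\infty$, $p-2-\phi(w)\sim cw^{-\gamma}$ for some $c>0$ in the first case, and $p-2-\phi(w)\sim b/\log w$ in the second.*
3. *The function $\pi*f_\epsilon$ is superharmonic.*

Section 2 proves Theorem 1.1. Section 3 derives bounds for other losses and for smoothed priors. Section 4 constructs the examples of Theorem 1.2, and Section 5 states what remains open.

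## 2. Proof of Theorem 1.1

The marginal of a superharmonic prior is a mixture of translates of $m_{\rm S}$ and a constant. We find differential inequalities that survive such mixing and then average them over spheres. The direction of the inequality changes at the radius where $\hat\theta_{\rm S}$ moves the observation farthest.

### 2.1. The shrinkage length of Stein's prior

Put
$$s(r)=\frac{\phi_{\rm S}(r^2)}{r},\qquad \psi(r)=p-2-rs(r),$$
with $s(0)=s(\infty)=\psi(\infty)=0$. Then $-\nabla\log m_{\rm S}(x)=s(\|x\|)x/\|x\|$. Differentiating the identity $zF_{\rm S}'+aF_{\rm S}=e^{-z}$ gives $\Delta m_{\rm S}(x)=-\psi(\|x\|)m_{\rm S}(x)$. Equivalently,
$$s'+\frac{p-1}{r}s=\psi+s^2=p-2-rs+s^2.\tag{2.1}$$

Let $\mathrm E_r$ and $\mathrm{Var}_r$ refer to the density proportional to $\kappa^{a-1}e^{-\kappa r^2/2}$ on $(0,1)$. Then $s=r\mathrm E_r\kappa$ and $s'=\mathrm E_r\kappa-r^2\mathrm{Var}_r\kappa$. Together with (1.1), this gives
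$$0<s<r,\qquad s'<s/r<1,\qquad (rs)'>0,\qquad \lim_{r\to\infty}rs=p-2,\tag{2.2}$$
where the inequalities hold for $r>0$.

**Lemma 2.1.**

1. *The function $1/s$ is strictly convex on $(0,\infty)$. There is $r_*>0$ such that $s'>0$ on $(0,r_*)$ and $s'<0$ on $(r_*,\infty)$.*
2. *The function $s$ is concave on $[0,r_*]$.*

*Proof.* [Part 1] Let
$$\rho(r)=\frac{p-2}{s(r)}-r=\frac{\psi(r)}{s(r)}=\frac{2}{r\int_0^1\kappa^ae^{(1-\kappa)r^2/2}\,d\kappa}.$$
The last expression shows that $\rho>0$ and $\rho'<0$. It also shows that $\rho-p/r$ is analytic at $0$, so $\rho''>0$ near $0$.

With $\ell(r)=(p-1)/r-r$, equation (2.1) becomes $\rho'=\rho(\ell-\rho)$. Hence
$$\rho''=\frac{\rho'^2}{\rho}+\rho(\ell'-\rho'),\qquad \rho'''=\rho''(\ell-2\rho)+2\rho'(\ell'-\rho')+\rho\ell''.$$
At any zero of $\rho''$ we therefore have
$$\rho'''=-2\rho'^3/\rho^2+\rho\ell''>0.$$
At a first zero we would have $\rho'''\le0$. Thus $\rho''>0$ everywhere, and $1/s$ is strictly convex. The existence of $r_*$ follows because $1/s$ tends to infinity at both ends of $(0,\infty)$.

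[Part 2] The expansion $s(r)=r\mathrm E_0\kappa-\tfrac12r^3\mathrm{Var}_0\kappa+\cdots$ shows that $s''<0$ for small $r>0$. Differentiating (2.1) twice, we find that at any zero of $s''$,
$$s'''=-2s'(1-s')-\frac{2(p-1)}{r^3}(s-rs').$$
On $(0,r_*]$ this is negative, by $s'\ge0$ and (2.2). At a first zero we would have $s'''\ge0$. So $s''$ has no zero in $(0,r_*]$. ∎

**Lemma 2.2.**

1. *For each $r\in(0,r_*)$ there is $\lambda\ge0$ such that*
$$\psi(u)+s(u)^2+\lambda s(u)\le\psi(r)+s(r)^2+\lambda s(r)\quad\text{for all }u\in[0,\infty].$$
2. *For each $r>r_*$ there is $\lambda>0$ such that*
$$\psi(u)-\lambda s(u)\ge\psi(r)-\lambda s(r)\quad\text{for all }u\in[0,\infty].$$

*Proof.* By continuity it is enough to treat $0<u<\infty$.

[Part 1] Let $q$ be the inverse of the restriction of $s$ to $[0,r_*]$. By Lemma 2.1 and (2.2), the function $q(\sigma)-\sigma$ is non-negative, non-decreasing and convex. Hence $B(\sigma)=\sigma\{q(\sigma)-\sigma\}$ is non-decreasing and convex on $[0,s(r_*)]$. Since $u\ge q(s(u))$,
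$$\psi(u)+s(u)^2=p-2-s(u)\{u-s(u)\}\le p-2-B(s(u)),$$
with equality at $u=r$. Bounding $B$ below by its tangent at $s(r)$ gives the claim with $\lambda=B'(s(r))$.

[Part 2] Let $\lambda=-r-s(r)/s'(r)$, which is positive because $(rs)'>0>s'(r)$. The convex function $1/s$ lies above its tangent at $r$, that is,
$$\frac1{s(u)}\ge\frac{u+\lambda}{(r+\lambda)s(r)}.$$
Thus $(u+\lambda)s(u)\le(r+\lambda)s(r)$, which is the claim. ∎

### 2.2. Averages over spheres

The class of superharmonic priors is translation invariant, so we take $\theta=0$. By the Riesz decomposition and Liouville's theorem (Armitage and Gardiner, 2001), there are a constant $c\ge0$ and a measure $\mu$ such that $\pi=c+\int\|\cdot-y\|^{2-p}\mu(dy)$. Consequently
$$m(x)=c+\int m_{\rm S}(x-y)\,\mu(dy).$$

Since $\pi\not\equiv\infty$, we have $\int(1+\|y\|)^{2-p}\mu(dy)<\infty$. The function $m_{\rm S}$ and its derivatives of order at most two are $O((1+\|x\|)^{2-p})$. So $m$ is finite and twice continuously differentiable, and we may differentiate under the integral.

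Write $g=-\nabla\log m$, so that $\hat\theta_\pi(x)=x-g(x)$. For fixed $x$, define a random variable $U\in[0,\infty]$ that equals $\|x-y\|$ with weight $m_{\rm S}(x-y)\mu(dy)/m(x)$ and equals $\infty$ with probability $c/m(x)$. Then
$$\|g(x)\|\le\mathrm E\,s(U),\qquad \operatorname{div}g(x)=\mathrm E\,\psi(U)+\|g(x)\|^2.\tag{2.3}$$
In particular $g$ is bounded.

Let $\mathcal A_r$ denote the average over the sphere $\|x\|=r$, and set
$$\bar s(r)=\mathcal A_r[x^\top g(x)/r],\qquad \eta(r)=\bar s(r)-s(r).$$
The divergence theorem and the Cauchy–Schwarz inequality give
$$\mathcal A_r[\operatorname{div}g]=\bar s'+\frac{p-1}{r}\bar s,\qquad \mathcal A_r\|g\|\ge\bar s,\qquad \mathcal A_r\|g\|^2\ge\bar s^2.\tag{2.4}$$
Inequality (1.2) is the statement that $\eta\le0$.

*The case $r\le r_*$.* Let $\|x\|=r<r_*$. By (2.3), Jensen's inequality and Part 1 of Lemma 2.2,
$$\operatorname{div}g+\lambda\|g\|\le\mathrm E[\psi(U)+s(U)^2+\lambda s(U)]\le\psi(r)+s(r)^2+\lambda s(r).$$
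Here $\lambda\ge0$ depends only on $r$. Averaging, and using (2.4) and (2.1), we obtain
$$\eta'+\frac{p-1}{r}\eta\le-\lambda\eta.$$
Thus $r^{p-1}\eta$ is non-increasing wherever it is positive. It tends to $0$ as $r\to0$, so $\eta\le0$ on $(0,r_*]$.

*The case $r>r_*$.* By (2.3) and Part 2 of Lemma 2.2, on $\|x\|=r$ we have
$$\operatorname{div}g\ge\psi(r)+\lambda\{\|g\|-s(r)\}+\|g\|^2.$$
Averaging in the same way gives
$$\eta'+\frac{p-1}{r}\eta\ge(\lambda+2s)\eta+\eta^2.\tag{2.5}$$

We finish with a blow-up argument of the kind used in the study of admissibility (Brown, 1988). Suppose that $\eta(r_1)>0$ for some $r_1>r_*$. By (2.5), $r^{p-1}\eta$ increases as long as it is positive, so $\eta>0$ on $[r_1,\infty)$. For large $r$ we have $2rs\ge p-2$, and hence
$$(r\eta)'\ge\{2rs-(p-2)\}\eta+r\eta^2\ge\frac{(r\eta)^2}{r}.$$
The positive function $1/(r\eta)$ then has derivative at most $-1/r$ for all large $r$, which is impossible. This proves (1.2).

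### 2.3. The risk

Let $d(r)=r-s(r)>0$, so that $\hat\theta_{\rm S}(x)=d(\|x\|)x/\|x\|$. By (2.1), $\operatorname{div}\hat\theta_{\rm S}=2+sd$. Take $\theta=0$ and $r=\|X\|$. Stein's identity gives $\mathrm E[rd]=2+\mathrm E[sd]$, that is, $R(0,\hat\theta_{\rm S})=\mathrm E[d^2]=2$. Moreover,
$$\mathcal A_r[\hat\theta_{\rm S}^\top(\hat\theta_\pi-\hat\theta_{\rm S})]=-d(r)\eta(r)\ge0.$$
Expanding $\|\hat\theta_{\rm S}+(\hat\theta_\pi-\hat\theta_{\rm S})\|^2$ now gives (1.3).

If $R(0,\hat\theta_\pi)=2$, then (1.3) forces $\nabla\log m=\nabla\log m_{\rm S}$. So $m\propto m_{\rm S}$, and the uniqueness of Laplace transforms gives $\pi\propto\pi_{\rm S}$.

Finally, any estimator dominating $\hat\theta_{\rm JS}$ has risk at most $2$ at the origin, and $\hat\theta_{\rm S}$ does dominate $\hat\theta_{\rm JS}$ by Kubokawa (1991). This completes the proof of Theorem 1.1. ∎

## 3. Other losses and smoothed priors

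Because (1.2) holds on each sphere separately, it gives sharp bounds beyond quadratic loss.

**Proposition 3.1.** *Let $\Lambda$ be convex and non-decreasing on $[0,\infty)$. For every superharmonic prior $\pi$ and every $\theta$,*
$$\mathrm E_\theta\Lambda(\|\hat\theta_\pi(X)-\theta\|)\ge\mathrm E_{\theta=0}\Lambda(\|\hat\theta_{\rm S}(X)\|).$$

*Proof.* Take $\theta=0$. By (1.2), $\mathcal A_r\|\hat\theta_\pi\|\ge r-\bar s(r)\ge d(r)$. Apply Jensen's inequality on each sphere. ∎

Next consider predicting $Y\sim\mathcal N_p(\theta,v_yI_p)$ from an independent $X\sim\mathcal N_p(\theta,v_xI_p)$ under Kullback–Leibler loss. Let $D_\pi(\theta)$ be the risk of the Bayes predictive density under the flat prior minus its risk under $\pi$. Komaki (2001) proved $D_\pi\ge0$ for Stein's prior, and George, Liang and Xu (2006) proved it for superharmonic priors. The following bound goes in the other direction.

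**Proposition 3.2.** *For every superharmonic prior $\pi$ and every $\theta$,*
$$D_\pi(\theta)\le\frac{p-2}{2}\log\Bigl(1+\frac{v_x}{v_y}\Bigr),$$
*with equality if and only if $\pi\propto\|\cdot-\theta\|^{2-p}$.*

*Proof.* Let $R_v(\theta)$ be the quadratic risk of the posterior mean when the observation has covariance $vI_p$. For priors with finite marginals,
$$D_\pi(\theta)=\frac12\int_{v_xv_y/(v_x+v_y)}^{v_x}\frac{pv-R_v(\theta)}{v^2}\,dv$$
(George, Liang and Xu, 2006; Brown, George and Xu, 2008). Dilations preserve superharmonicity, so Theorem 1.1 gives $R_v(\theta)\ge2v$ with the stated case of equality. ∎

The priors of Theorem 1.2 obey a weaker bound, which tends to $2$ as $\epsilon\to0$.

**Proposition 3.3.** *Let $0<\epsilon<1$ and $W\sim\chi^2_p$. If $\pi*f_\epsilon$ is a superharmonic prior, then for every $\theta$,*
$$R(\theta,\hat\theta_\pi)\ge\mathrm E\Bigl[\frac1W\Bigl\{W-\phi_{\rm S}\Bigl(\frac W{1-\epsilon}\Bigr)\Bigr\}_+^2\Bigr].$$

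*Proof.* Take $\theta=0$. The function $x\mapsto m(\sqrt{1-\epsilon}\,x)$ is the marginal of a dilation of $\pi*f_\epsilon$. Hence (1.2) gives $\mathcal A_r[x^\top g]\le\phi_{\rm S}(r^2/(1-\epsilon))$. Now argue as in Proposition 3.1 with $\Lambda(x)=x^2$. ∎

## 4. Examples: proof of Theorem 1.2

### 4.1. A convexity criterion

For a non-zero finite measure $\nu$ on $(0,1]$, consider the prior
$$\pi=\int\mathcal N_p\bigl(0,(\kappa^{-1}-1)I_p\bigr)\,\kappa^{-p/2}\,\nu(d\kappa).$$
Its marginal is proportional to $F(z)=\int e^{-\kappa z}\nu(d\kappa)$, where $z=w/2$. Its shrinkage function is $\phi(w)=-2zF'(z)/F(z)$, which lies in $(0,w]$ for $w>0$.

With $t=\log z$, define
$$M(t)=e^{at}F(e^t),\qquad N=M',\qquad H=M/N.$$
Every measure used below has $N>0$, and we assume this from now on. Direct calculation gives
$$p-2-\phi(w)=\frac2{H(t)},\qquad \frac{w\phi'(w)}{\{p-2-\phi(w)\}^2}=\frac{H'(t)}2,\qquad H''=-\frac{N'}N+M\Bigl(\frac1N\Bigr)''.\tag{4.1}$$

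We say that $\nu$ has property $\mathrm P(T)$ if
$$R(0,\hat\theta_\pi)<2,\qquad H''>0\text{ on }(-\infty,T],\qquad N'(T)<0.$$

**Lemma 4.1.**

1. *Suppose that $\mathrm P(T)$ holds and $1/N$ is convex on $[T,\infty)$. Then $\mathrm P(T')$ holds for all $T'\ge T$, and C.1–C.3 hold.*
2. *Each of the three inequalities in $\mathrm P(T)$ persists under small perturbations of $\nu$ in the weak topology of measures on $[0,1]$. So does the inequality $(1/N)''>0$ on a fixed compact interval.*

*Proof.* [Part 1] Convexity of $1/N$ and $N'(T)<0$ give $N'<0$ on $[T,\infty)$. By (4.1), $H''>0$ on all of $\mathbb R$. Also $H\to1/a$ as $t\to-\infty$, so $H$ increases to infinity. Now C.1 and C.2 follow from (4.1).

[Part 2] Under weak convergence, $F$ and each of its derivatives converge uniformly on compact subsets of $[0,\infty)$. This handles $N'(T)$ and $(1/N)''$.

As a function of $z$, $H$ equals $\tilde H=F/(aF+zF')$. The function $H''/z=\tilde H'+z\tilde H''$ extends continuously to $z=0$, where its value is $-F'(0)/\{a^2F(0)\}>0$. So $H''>0$ on $(-\infty,T]$ amounts to a strict inequality on the compact set $0\le z\le e^T$, and it persists.

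The risk at the origin is $\mathrm E[W\{1-\phi(W)/W\}^2]$ with $W\sim\chi_p^2$. It is continuous in $\nu$ by dominated convergence. ∎

For Stein's prior, $N=z^ae^{-z}$, and $H=e^zF_{\rm S}(z)$ is a power series in $z=e^t$ with positive coefficients. Thus $H''>0$, and $\hat\theta_{\rm S}$ satisfies C.1–C.3. With $t_0=\log(a+1)$ we also have $N'(t_0)<0$.

### 4.2. Lowering the risk at the origin

Adding an atom at the origin to Stein's prior is an idea of Stein, studied by Maruyama (2004). We add an atom and also remove the components of small variance. For small $u>0$, let
$$F_0(z)=F_{\rm S}((1-u)z)+2ue^{-z}.$$
The corresponding prior is
$$\pi_0=2u\delta_0+(1-u)^{-a}\int_{v_0}^\infty f_v\,dv,\qquad v_0=\frac u{1-u}.$$
Its measure $\nu_0$ converges weakly to that of Stein's prior as $u\to0$.

**Lemma 4.2.** *For sufficiently small $u$, the function $N_0$ is positive and log-concave, $N_0'/N_0\to-\infty$ as $t\to\infty$, property $\mathrm P(t_0)$ holds, and $\pi_0*f_\epsilon$ is superharmonic.*

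*Proof.* We have
$$N_0=z^ae^{-z}Q(uz),\qquad Q(\zeta)=e^\zeta-2\zeta+2au\ge2-2\log2>0.$$
When $2au\le1$, both $|(\log Q)'(\zeta)|$ and $\zeta|(\log Q)''(\zeta)|$ are bounded on $[0,\infty)$ by an absolute constant $C$. Therefore
$$N_0'/N_0\le a-(1-Cu)z,\qquad (\log N_0)''\le-(1-2Cu)z.$$
This proves the assertions about $N_0$.

By Lemma 4.1, property $\mathrm P(t_0)$ only requires a check of the risk. Put $k_u=-F_0'/F_0$, so that the risk at the origin is $\mathrm E[W\{1-k_u(W/2)\}^2]$. At $u=0$ we have $\partial_uF_0=aF_{\rm S}+e^{-z}$, and so
$$\partial_uk_u\big|_{u=0}=-(e^{-z}/F_{\rm S})'>0.$$
The bounds $|F_{\rm S}'|,|F_{\rm S}''|\le F_{\rm S}$ and $e^{-z}\le aF_{\rm S}(z)$ show that $\partial_uk_u=O(1+z)$, uniformly for $0\le u\le1/2$. We may therefore differentiate under the expectation. Since $k_0<1$, the risk has a negative derivative at $u=0$, where its value is $2$.

Finally, let $z=\|x\|^2/2$. The heat equation and the inequality $e^y\ge ey$ give
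$$\tfrac12\Delta(\pi_0*f_\epsilon)=2u\,\partial_\epsilon f_\epsilon-(1-u)^{-a}f_{\epsilon+v_0}\le\frac{zf_\epsilon}{\epsilon^2}\bigl\{2u-ev_0(1+v_0/\epsilon)^{-p/2-1}\bigr\}.$$
This is non-positive for small $u$, because $v_0\ge u$ and $e>2$. ∎

We fix such a $u$.

### 4.3. Slowing the convergence

For a non-zero finite measure $\tau$ with compact support in $[0,\infty)$, put $L(\sigma)=\int e^{-\xi\sigma}\tau(d\xi)$ and
$$F(z)=\int_0^\infty e^{-a\sigma}F_0(e^{-\sigma}z)L(\sigma)\,d\sigma.\tag{4.2}$$
This is the transform of a finite measure $\nu$ on $(0,1]$, and $\nu$ depends continuously on $\tau$ in the weak topology.

Every prior of the form (4.2) satisfies Part 3 of Theorem 1.2. Indeed,
$$e^\sigma/\kappa-1+\epsilon=e^\sigma(1/\kappa-1+\epsilon_\sigma),\qquad \epsilon_\sigma=1-(1-\epsilon)e^{-\sigma}\ge\epsilon.$$
So the bounded continuous function $\pi*f_\epsilon$ is a mixture of dilations of the superharmonic functions $\pi_0*f_{\epsilon_\sigma}$.

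From (4.2),
$$N(t)=\int K(\xi,t)\,\tau(d\xi)>0,\qquad K(\xi,t)=\int_{-\infty}^te^{-\xi(t-v)}N_0(v)\,dv.$$

Fix $\gamma\ge0$, where $\gamma=0$ will give the logarithmic case. First take $\tau=J\delta_J$. Then $\nu\to\nu_0$ as $J\to\infty$, so we can fix $J>\gamma$ for which $\mathrm P(t_0)$ holds. For this choice $N$ is a convolution of two log-concave functions and hence is log-concave (Ibragimov, 1956). It follows that $N'<0$ on $[t_0,\infty)$ and
$$(1/N)''\ge N'^2/N^3>0\quad\text{on }[t_0,\infty).\tag{4.3}$$

Choose $T>t_0$ such that $N_0'/N_0\le-4J$ on $[T,\infty)$. Write $\langle\cdot\rangle_t$ for the mean under the probability measure $K(\xi,t)\tau(d\xi)/N(t)$.

**Lemma 4.3.** *If $\tau$ is supported in $[0,J]$, then*
$$N\,(1/N)''\ge2\langle\xi\rangle_t^2-\langle\xi^2\rangle_t\quad\text{for }t\ge T.$$

*Proof.* Let $\alpha=\tau([0,J])N_0/N$. Since $\partial_tK=N_0-\xi K$ and $\partial_t^2K=N_0'-\xi N_0+\xi^2K$, we have
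$$N'/N=\alpha-\langle\xi\rangle_t,\qquad N''/N\le-4J\alpha+\langle\xi^2\rangle_t.$$
Substitute these into $N(1/N)''=2(N'/N)^2-N''/N$ and use $\langle\xi\rangle_t\le J$. ∎

The second derivative $\partial_\xi^2\log K(\xi,t)$ is the variance of the density proportional to $e^{\xi v}N_0(v)$ on $v\le t$. For $t\ge T$ and $0\le\xi\le J$ it is at most
$$V_0=\max_{0\le\xi\le J}\frac{\int_{-\infty}^\infty v^2e^{\xi v}N_0(v)\,dv}{\int_{-\infty}^Te^{\xi v}N_0(v)\,dv}<\infty.$$

For $V\ge V_0$, let $\tau_*$ be the measure of total mass $J$ with density
$$h(\xi)\propto\exp\{-V(J-\xi)^2/2\},\qquad \gamma\le\xi\le J.$$
Then $K(\xi,t)h(\xi)$ is log-concave in $\xi$ for every $t\ge T$. A log-concave density on $[0,\infty)$ has second moment at most twice its squared mean (Karlin, Proschan and Barlow, 1961). By Lemma 4.3, $1/N$ is convex on $[T,\infty)$.

As $V\to\infty$, $\tau_*$ converges to $J\delta_J$. By (4.3) and Lemma 4.1, we can fix $V$ so large that $\mathrm P(t_0)$ holds and $(1/N)''>0$ on $[t_0,T]$. Part 1 of Lemma 4.1 now shows that
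$$\text{the prior given by }\tau_*\text{ has property }\mathrm P(T')\text{ for every }T'\ge t_0.\tag{4.4}$$

One more perturbation produces the exact rates. Let $A(\xi)=\int_{-\infty}^\infty e^{\xi v}N_0(v)\,dv$, which is positive and smooth on $[0,J]$.

### 4.4. Polynomial rates

Let $\gamma>0$. For $t\ge T$ and $0\le\xi\le J$, the quantity $e^{\xi t}K(\xi,t)$ lies between two positive constants, and it tends to $A(\xi)$ as $t\to\infty$. Hence $\langle\xi^2\rangle_t\to\gamma^2$ under $\tau_*$. Choose $T_1\ge T$ such that $\langle\xi^2\rangle_t\le2\gamma^2$ for $t\ge T_1$.

Now take $\tau=\tau_*+c_1\delta_\gamma$ with $c_1>0$. The atom can only decrease $\langle\xi^2\rangle_t$, and $\langle\xi\rangle_t\ge\gamma$ still holds. By Lemma 4.3, $1/N$ is convex on $[T_1,\infty)$ for every $c_1$. For small $c_1$, property $\mathrm P(T_1)$ holds by (4.4) and Part 2 of Lemma 4.1. Hence C.1–C.3 hold, with strict inequality in C.3.

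By dominated convergence, $e^{\gamma t}N(t)\to c_1A(\gamma)$. Thus $M$ has a finite positive limit, and $p-2-\phi(w)=2N/M\sim cw^{-\gamma}$ for some $c>0$.

### 4.5. Logarithmic rates

Let $\gamma=0$, and take $\tau(d\xi)=\xi^{-\beta}\tau_*(d\xi)$ with $0<\beta\le1/2$. All error terms in this subsection refer to $t\to\infty$ and are uniform in $\beta$.

The difference
$$e^{-\xi t}A(\xi)-K(\xi,t)=\int_t^\infty e^{\xi(v-t)}N_0(v)\,dv$$
and its first two $t$-derivatives are $O(e^{-t})$, uniformly in $\xi\in[0,J]$. Also $h(\xi)A(\xi)=h(0)A(0)+O(\xi)$. Therefore
$$N^{(j)}(t)=(-1)^jh(0)A(0)\Gamma(j+1-\beta)\,t^{\beta-1-j}\{1+O(1/t)\},\qquad j=0,1,2.$$
Taking ratios gives
$$-\frac{N'}N=\frac{1-\beta}t+O(t^{-2}),\qquad N\Bigl(\frac1N\Bigr)''=-\frac{\beta(1-\beta)}{t^2}+O(t^{-3}).$$
Integrating the case $j=0$, and using $(t^\beta-1)/\beta\le t^\beta\log t$, gives
$$M=h(0)A(0)\Gamma(1-\beta)\Bigl\{\frac{t^\beta-1}\beta+O(1)\Bigr\},\qquad H=\frac{t(1-t^{-\beta})}\beta+O(t^{1-\beta}).$$
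In particular $H=O(t\log t)$. Substituting into (4.1), we obtain
$$\begin{aligned}H''&=\frac{1-\beta}t-\frac{(1-\beta)(1-t^{-\beta})}t+O(\beta t^{-1-\beta})+O(t^{-2}\log t)\\&=t^{-1-\beta}\{1+O(\beta)+O(t^{-1/2}\log t)\}.\end{aligned}$$

So there is $T_1\ge t_0$ such that $H''>0$ on $[T_1,\infty)$ for all sufficiently small $\beta$. As $\beta\to0$, $\tau$ converges to $\tau_*$. By (4.4) and Lemma 4.1, property $\mathrm P(T_1)$ also holds for small $\beta$.

Hence there is $\beta_0\in(0,1/2]$ such that, for $0<\beta<\beta_0$, we have $H''>0$ on $\mathbb R$ and $R(0,\hat\theta_\pi)<2$. Conditions C.1 and C.2 follow as in Lemma 4.1. For fixed $\beta$ we have $H\sim t/\beta$, so $p-2-\phi(w)\sim2\beta/\log w$. We take $b_0=2\beta_0$.

### 4.6. Admissibility

By Brown (1971), a generalized Bayes estimator with a spherically symmetric marginal is admissible if $\|\hat\theta_\pi(x)-x\|$ is bounded and
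$$\int_1^\infty\frac{dr}{r^{p-1}F(r^2/2)}=\infty.$$
In both constructions $0\le\phi(w)\le\min(w,p-2)$, which gives the boundedness. The integral diverges exactly when $\int^\infty dt/M(t)$ does. This holds because $M$ is bounded in Section 4.4 and is $O(t^{1/2})$ in Section 4.5. The proof of Theorem 1.2 is complete. ∎

## 5. Concluding remarks

Condition C.3 concerns a single parameter value, yet it excludes every superharmonic prior except Stein's. Since C.3 is necessary for dominance, no weakening of C.1 or C.2 can bring another superharmonic prior into the class. Once the prior need only be superharmonic after a small smoothing, the three conditions are compatible with admissibility, with a strict gain at the origin, and with every polynomial rate.

Two questions remain open. The tuning constants in Section 4 come from continuity arguments, and explicit values would be needed in practice. Also, Theorem 1.2 gives the rate $b/\log w$ only for small $b$, whereas the asymptotic gain computed by Maruyama and Takemura (2025) is largest at $b=2$. We do not know whether an admissible estimator satisfying C.1–C.3 can reach that value.
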